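\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Ham}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\title{\LARGE\bf Nearly Tight Memory Bounds for Long-term Safety
of Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a controller must remember to keep the probability of a
safety violation in a sliding time window small. The plant is a
control-affine diffusion on a torus of any dimension, with nondegenerate
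noise and bounded inputs, and risk is measured in the long run. Myopic
certificates for this specification have been built on memoryless feedback.
We show that this restriction can be fatal: there are planar systems whose
optimal risk is arbitrarily close to zero, while every memoryless feedback
has risk arbitrarily close to one. One bit removes the gap up to a constant.
We give a myopic certificate, enforced by a hysteresis relay and one affine
input constraint, that exists at every level above $e/(e-1)$ times the
optimal risk. This factor is sharp for the certificate. For time-invariant
controllers with $k\ge2$ modes, the worst-case ratio to the optimal risk lies
between $1+c/k$ and $1+C\log k/k$, with absolute constants $c,C>0$. Hence
$(1+o(1))\log_2(1/\eta)$ bits are necessary and sufficient for a ratio of
$1+\eta$ over all dimensions, dynamics, horizons and risk levels. The
guarantees hold for every window in steady state and are approached
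exponentially fast from any initial state.
\end{abstract}

\section{Introduction}

A robot or vehicle that runs indefinitely with bounded inputs and
nondegenerate noise will eventually leave its safe set. One can still require
that each time window of length $H$ be free of violations with probability at
least $1-\epsilon$. Wang, Jing, Kurniawan, Chern and Nakahira~\cite{wang}
proposed to enforce this with a myopic controller, which checks one affine
inequality on its input at the current state. They take the controller to be
memoryless because the plant is Markov. We ask what this choice costs, and how
much memory is needed to match the best controller. Two features of the
problem shape the answer.

\textit{Feature 1: Violations are cheaper in clusters.} Two violations a
moment apart spoil almost the same windows. The best action therefore depends
on the time since the last violation, which is not part of the plant state.

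\textit{Feature 2: A finite memory keeps poor time.} The absorption time of a
continuous-time Markov chain with $k$ transient states has relative standard
deviation at least $k^{-1/2}$~\cite{aldous}. The best action can jump as a
function of elapsed time, at thresholds that move with the plant state. It is
therefore not clear that any plant-independent amount of memory suffices, or
that its loss can be smaller than $k^{-1/2}$.

\subsection{Related Work}

\textit{Approach A: certificates without a sliding window.} Supermartingale
barrier functions bound the probability of a violation after a given initial
time~\cite{prajna,santoyo}. For diffusions, complete certificates are now
known for finite-horizon verification~\cite{xue} and for temporal
specifications~\cite{kordabad}. For one chance constraint on a finite horizon,
a clock and a bit recording past failure reduce the control problem to dynamic
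programming~\cite{schmid}. Such a bit is never cleared. With overlapping
windows, the difficulty is to decide when to forget.

\textit{Approach B: invariance of the safe probability.} The closest work is
\cite{wang} and its extension~\cite{wang2}, from which we take the
specification and the myopic form of the controller. They give a sufficient
drift condition on the safe probability, without a comparison to the best
achievable risk. For forward invariance, that condition cannot hold at unsafe
states, near which the safe probability is identically zero. Under our
assumptions these states are always visited, so we need a certificate that
also governs recovery.

\textit{Approach C: finite-memory strategies.} Memory bounds are known for
finite Markov decision processes with finite-horizon~\cite{chatterjee} or
window objectives~\cite{brihaye}. These concern other criteria, and they grow
with the size of the model or of the window.

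\subsection*{Contribution of this paper}

For nondegenerate diffusions on a torus with bounded inputs, we determine the
number of modes needed for near-optimal long-run risk up to a logarithmic
factor.

\subsubsection*{Result 1} Memoryless feedback admits no approximation
guarantee (Theorem~\ref{th:none}).

\subsubsection*{Result 2} One bit gives a myopic certificate for the actual
closed loop, complete up to the factor $e/(e-1)$
(Theorems~\ref{th:sound} and~\ref{th:conv}). The proof uses the randomized
ski-rental rule of~\cite{karlin} and the classical link between switching
costs and hysteresis~\cite{brekke}. The resulting controller needs neither
randomness nor a clock.

\subsubsection*{Result 3} With $k$ modes the relative loss is $O(\log k/k)$
for every system and $\Omega(1/k)$ for some
(Theorems~\ref{th:timer} and~\ref{th:lower}). The upper bound uses a timer
with unbiased random increments, as in approximate counting~\cite{morris}.
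The new ingredient is to adapt its resolution to the curvature of a value
function, which keeps the loss far below the error $k^{-1/2}$ of a fixed timer.

Memory here means the dynamic state of the controller. We do not bound the
cost of computing or storing its feedback maps.

\section{Preliminary}

Let $\T^n=\mathbb R^n/\Z^n$, $\Z_+=\{0,1,\dots\}$, $\ell(t)=\min(t,1)$ for
$t\in\mathbb R$, and $\kappa=e/(e-1)$. We use two standard facts about
diffusions on $\T^n$ with a fixed smooth nondegenerate diffusion matrix and
uniformly bounded drifts.

\textbf{(S1)} Let $\Pp,\Pp'$ correspond to two adapted drifts and the same
initial state. Let $E$ be an event determined by the path on $[0,T]$ and an
independent Poisson random measure. Then $\Pp(E)\le C_T\Pp'(E)^{1/2}$, with
$C_T$ independent of the drifts. This follows from Girsanov's theorem and the
Cauchy--Schwarz inequality.

\textbf{(S2)} A Borel drift $b(x)$ defines a unique strong Markov process.
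Its transition density at positive times is continuous and positive, so the
process is uniformly ergodic. If it is killed on leaving a ball, its density
is continuous and positive inside the ball, and its survival probability up
to a given positive time is continuous on $\T^n$~\cite{sv,aronson}.

\section{Problem Statement}

\subsection{Control System Description}

We consider
\begin{equation}\label{eq:sde}
dX_t=(f(X_t)+g(X_t)U_t)\,dt+\sigma(X_t)\,dW_t
\end{equation}
on $\T^n$. The coefficients are smooth, $\sigma\sigma^\top$ is positive
definite, and $U_t$ lies in a compact convex set $\mathcal U$. The safe set is
$\mathcal C=\{\phi\ge0\}$, where $\phi$ is smooth, takes both signs, and has
nonzero gradient on $\{\phi=0\}$. A \emph{system} consists of such data and a
horizon $H>0$. Rescaling time, we take $H=1$. Write
\[
A^uV=(f+gu)\cdot\nabla V+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2V)
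\]
and $\Ham V=\min_{u\in\mathcal U}A^uV$.

A \emph{controller} is any weak solution of \eqref{eq:sde} with a
progressively measurable input. It may randomize and use the time and the
whole past. Its initial law is regarded as part of it.

\begin{definition}
A controller has \emph{$k$ modes} if $U_t=K(X_t,Q_t)$, where $K$ is Borel,
$Q_t\in\{1,\dots,k\}$ is right-continuous and piecewise constant, and $(X,Q)$
is a time-homogeneous strong Markov process. It is \emph{memoryless} if $k=1$.
\end{definition}

Thus modes may switch at random or on reaching a set, but no external clock is
available.

\subsection{Probabilistic Characterization of Safe Behaviours}

Define the window risk and the long-run risk by
\begin{align*}
r_t&=\Pp(X_s\notin\mathcal C\text{ for some }s\in[t,t+1]),\\
\Risk&=\limsup_{T\to\infty}\frac1T\int_0^Tr_t\,dt .
\end{align*}
It is convenient to observe violations through \emph{alarms}, which ring at
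rate $\gamma(X_t)$ and are generated from an independent Poisson random
measure. Here $\gamma$ is smooth, positive on the unsafe set and zero on
$\mathcal C$. The \emph{age} $a_t$ is the time since the last alarm, with
$a_0=0$. Alarms cut $[0,T]$ into \emph{gaps}. Put
\[
I_T=\int_0^T\one\{a_t<1\}\,dt,\qquad
\tilde\Risk=\limsup_{T\to\infty}\E I_T/T .
\]
Since $I_T$ is the sum of $\ell(\text{length})$ over the gaps,
\begin{equation}\label{eq:IT}
0\le\E I_T-\E\int_0^T\gamma(X_t)\ell(a_t)\,dt\le1 .
\end{equation}

\begin{lemma}\label{lm:alarm}
For each $\eta>0$ one can choose $\gamma$ so that the following hold for all
controllers, including those that observe the alarms. The first alarm time
$\tau$ has uniformly bounded mean, $\E_x\tau\le\eta$ for
$x\notin\mathcal C$, and
$\tilde\Risk\le\Risk\le(1+\eta)\tilde\Risk$.
\end{lemma}

\begin{proof}
Fix one such function $\gamma_0$, let $\gamma=\lambda\gamma_0$ with
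$\lambda\ge1$, and fix $s>0$. Under a constant input,
$\Pp_x(\tau>s)=\E_x\exp(-\lambda\int_0^s\gamma_0(X_t)dt)$ is continuous in $x$
and less than $1$. From the closure of the unsafe set the process enters that
set immediately. There the probability decreases to $0$ as
$\lambda\to\infty$, uniformly by Dini's theorem.

By (S1), every controller has an alarm in each unit interval with conditional
probability at least some $c>0$, independent of $\lambda$. Hence
$\E\tau\le1/c$. Also by (S1), for large $\lambda$ every controller has
$\Pp_x(\tau>s)\le s$ on the closure of the unsafe set. There
$\E_x\tau\le s+s/c$.

Alarms ring only at unsafe states, so $\tilde\Risk\le\Risk$. Stopping at the
first violation in a window gives $(1-s)r_t\le\Pp(a_{t+1+s}\le1+s)$. Gap by
gap, $\int_0^T\one\{a_t\le1+s\}dt\le(1+s)I_T$. Thus
$(1-s)\Risk\le(1+s)\tilde\Risk$, and we take $s$ small.
\end{proof}

\subsection{Design goals}

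The fixed-horizon specification of~\cite{wang}, for the actual closed loop, is
\begin{equation}\label{eq:spec}
r_t\le\epsilon\quad\text{for all }t\ge0 .
\end{equation}
Let $\epsilon^*$ be the infimum of $\Risk$ over all controllers. It is
positive by (S1), and \eqref{eq:spec} is impossible for
$\epsilon<\epsilon^*$. Let $\epsilon_k$ be the infimum over $k$-mode
controllers. We want to find
\[
\Lambda_k=\sup_{\text{systems}}\ \epsilon_k/\epsilon^* ,
\]
where the supremum includes all dimensions. We compare sustained risk, and
make no optimality claim for the transient from a prescribed initial state.

\section{Proposed Method}

\begin{theorem}\label{th:main}
We have $\Lambda_1=\infty$ and $\Lambda_2\le e/(e-1)$. There are absolute
constants $c,C>0$ such that
\[
1+\frac ck\le\Lambda_k\le1+\frac{C\log k}{k}\qquad(k\ge2).
\]
\end{theorem}

The upper bounds follow from Theorems~\ref{th:sound}--\ref{th:timer} in this
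section, using $\Lambda_k\le\Lambda_2$ for bounded $k$. The lower bounds are
Theorems~\ref{th:none} and~\ref{th:lower} in the next.

\subsection{Conditions to Assure Safety}

\begin{definition}
A \emph{relay certificate} of level $\epsilon$ is a pair
$V_0,V_1\in C^2(\T^n)$ such that, with $\Delta=V_0-V_1$,
\begin{align}
\Delta&\ge1&&\text{outside }\mathcal C,\label{eq:c1}\\
\Ham V_0&\le\epsilon&&\text{where }\Delta\le1,\label{eq:c2}\\
\Ham V_1&\le\epsilon-1&&\text{where }\Delta\ge0.\label{eq:c3}
\end{align}
\end{definition}

The controller stores a bit $Q_t\in\{0,1\}$. It sets the bit to $1$ when
$\Delta(X_t)\ge1$ and to $0$ when $\Delta(X_t)\le0$, and otherwise leaves it
unchanged. The input is constrained by
\begin{equation}\label{eq:myopic}
A^{U_t}V_{Q_t}(X_t)\le\epsilon-Q_t .
\end{equation}
This constraint is affine in $U_t$, and \eqref{eq:c2}--\eqref{eq:c3} make it
feasible at all times. The function $V_0$ acts as a barrier, and $V_1$ as a
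Lyapunov function for recovery.

\begin{theorem}\label{th:sound}
Given a relay certificate of level $\epsilon$, every controller satisfying
\eqref{eq:myopic} at all times obeys
\[
\int_0^Tr_t\,dt\le\epsilon(T+1)+\max_{q,x}V_q(x)-\min_{q,x}V_q(x).
\]
In particular, $\Risk\le\epsilon$.
\end{theorem}

\begin{proof}
Let $\Sigma_T$ count the switches from $0$ to $1$ up to time $T$. Such a
switch lowers $V_Q(X)$ by at least $1$, and the opposite switch does not raise
it. It\^o's formula and \eqref{eq:myopic} give
\begin{equation}\label{eq:count}
\E\Big[\int_0^TQ_t\,dt+\Sigma_T\Big]\le\epsilon T+\max V-\min V .
\end{equation}
By \eqref{eq:c1}, $Q=1$ at unsafe times. So if $[t,t+1]$ contains a violation,
then $Q_t+\Sigma_{t+1}-\Sigma_t\ge1$. Integrate over $t\in[0,T]$ and apply
\eqref{eq:count} at time $T+1$.
\end{proof}

\begin{theorem}\label{th:conv}
Every system has a relay certificate of each level
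$\epsilon>\kappa\epsilon^*$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and $\lambda>0$, and take $\gamma$ from
Lemma~\ref{lm:alarm}. Lemma~\ref{lm:pde} below, with $z_0=1$, gives $\rho$ and
$V_0,V_1\in C^2$ such that
\begin{align}
\Ham V_0+\gamma(1-\Delta)&=\rho,\label{eq:s0}\\
\Ham V_1+1+\min(0,\lambda\Delta)&=\rho.\label{eq:s1}
\end{align}

We first bound $\rho$. Take any controller and attach to it a flag that it
does not observe. The flag is set to $1$ at time $0$ and at each alarm. At
each of these times, draw an independent $S$ with density $e^s/(e-1)$ on
$[0,1]$. Once the age exceeds $S$, the flag drops to $0$ at rate $\lambda$.
Charge $1$ per unit time while the flag is up, and $1$ whenever an alarm
raises it from $0$. By \eqref{eq:s0}--\eqref{eq:s1}, the process
$V_{\rm flag}(X_t)+(\text{charge up to }t)-\rho t$ is a submartingale.

Condition on the alarm times. A gap of length $t$ has expected charge at most
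\[
\E[\min(S,t)+\one\{S<t\}]+\Pp(S<t)/\lambda .
\]
The first term has derivative $(e-e^t+e^t)/(e-1)=\kappa$ on $(0,1)$ and is
constant afterwards, so it equals $\kappa\ell(t)$. Also
$\Pp(S<t)\le\ell(t)$. Summing over gaps gives
$\rho\le(\kappa+1/\lambda)\tilde\Risk$, and therefore
$\rho\le(\kappa+1/\lambda)\epsilon^*$.

Next let $u(x)$ be a Borel minimizer in \eqref{eq:s0}. Since
$A^uV_1\ge\rho-1$, the function $w=1-\Delta$ satisfies
$A^uw-\gamma w\ge-1$. Stopping at the first alarm gives
$w(x)\le\E_x\tau$. Hence $\Delta\ge1-\eta$ outside $\mathcal C$. Moreover,
$\Ham V_0\le\rho$ where $\Delta\le1$, and $\Ham V_1=\rho-1$ where
$\Delta\ge0$. Dividing $V_0,V_1$ by $1-\eta$ yields a certificate of level
$\rho/(1-\eta)$. Take $\eta$ small and $\lambda$ large.
\end{proof}

The next lemma is a compact-space version of standard results on ergodic
control of switching diffusions~\cite{ghosh}. We include the proof because our
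switching rates may vanish.

\begin{lemma}\label{lm:pde}
Let $Z$ be finite and $z_0\in Z$. For $z\in Z$, let $G_z(x,v)$ be the minimum
of finitely many expressions
$c(x)+\sum_{z'}q_{z'}(x)(v_{z'}-v_z)$ with smooth coefficients,
$q_{z'}\ge0$, and $q_{z_0}\ge\gamma$ if $z\ne z_0$. Then there are
$\rho\in\mathbb R$ and $V_z\in C^2(\T^n)$ with
$\Ham V_z+G_z(x,V(x))=\rho$ for all $z$.
\end{lemma}

\begin{proof}
Replace $\rho$ by $\beta V_z$ with $\beta>0$. The nonlinear terms are
Lipschitz in $(V,\nabla V)$. The maximum principle gives
$\beta|V_z|\le\max|c|$, also when the drift terms and $G_z$ are multiplied by
a number in $[0,1]$. The $W^{2,p}$ and Schauder estimates and the
Leray--Schauder theorem~\cite{gt} give a $C^{2,\alpha}$ solution.

Suppose the oscillation $M$ of $V$ over $(x,z)$ is unbounded as $\beta\to0$.
By the same estimates, $(V-\min V)/M$ has a $C^2$ limit point $v$ with maximum
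$1$ and minimum $0$, which solves the system with $c=0$ and $\rho=0$. Fixing
minimizers makes this system linear with bounded coefficients. If $v_z$
attains $1$, the strong maximum principle gives $v_z\equiv1$. Its equation
forces $v_{z_0}=1$ where $\gamma>0$, so $v_{z_0}\equiv1$. The same argument at
the minimum gives $v_{z_0}\equiv0$, a contradiction. Thus $V-\min V$ is
bounded in $C^{2,\alpha}$, and a limit point solves the system with
$\rho=\lim\beta\min V$.
\end{proof}

\subsection{Safe control algorithms}

\subsubsection{Constrained optimization with one bit}

Given a Borel nominal feedback $u_{\rm nom}$, use
\begin{equation}\label{eq:qp}
U_t=\operatorname*{arg\,min}_{u\in\mathcal U}|u-u_{\rm nom}(X_t)|^2
\quad\text{subject to \eqref{eq:myopic}}.
\end{equation}
Between consecutive switches $\Delta(X_t)$ moves by at least $1$, so switches
do not accumulate. By (S2), \eqref{eq:qp} defines a two-mode controller.
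Theorems~\ref{th:sound} and~\ref{th:conv} now give $\Lambda_2\le\kappa$.

\subsubsection{Adaptive timer with many modes}

The second controller keeps a noisy estimate $b$ of the age and acts as if it
were exact. Timing errors matter only near ages at which the value function
bends, so the timer is refined only there.

\begin{theorem}\label{th:timer}
For every system and every $\delta\in\{2^{-5},2^{-6},\dots\}$, there is a
controller with at most $2+512\,\delta^{-1}\log(1+1/\delta)$ modes and
\[
\Risk\le\frac{1+\delta}{1-13\delta}\,\epsilon^* .
\]
\end{theorem}

\begin{proof}
Write $\delta=2^{-j_*}$, $h_j=\delta2^{-j}/8$ for $0\le j\le j_*$, and
$h=h_{j_*}$. Take $\gamma$ from Lemma~\ref{lm:alarm} with $\eta=\delta$.

\textit{Step 1: A concave value function.} Lemma~\ref{lm:pde}, with
$Z=h\Z\cap[0,1]$ and $z_0=0$, gives $\rho$ and $J$ such that
\begin{multline}\label{eq:J}
\Ham J(x,b)+\frac{J(x,b+h)-J(x,b)}h\\
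+\gamma(x)[\ell(b)+J(x,0)-J(x,b)]=\rho
\end{multline}
for $b\in h\Z_+$, where $J(x,b)=J(x,1)$ for $b\ge1$. Let $u^*(x,b)$ be a Borel
minimizer, chosen independently of $b$ for $b\ge1$. Let $\Pi$ be a Poisson
process of rate $1/h$. It\^o's formula shows that
\[
J(x,b)=\min\E_x[\ell(b+h\Pi_\tau)-\rho\tau+J(X_\tau,0)],
\]
where the minimum is over controllers that observe $\Pi$. This class does not
depend on $b$. Hence $J(x,\cdot)$ is concave on $h\Z_+$, with slopes in
$[0,1]$.

Interpolate linearly, and put $J(x,b)=J(x,0)+b$ for $b<0$. Let
$\G^u=A^u+\partial_b^+-\gamma$, where $\partial_b^+$ is the right derivative.
For all $x$, $u$ and real $b$,
\begin{equation}\label{eq:sub}
\G^uJ(x,b)\ge\rho-\gamma(x)[J(x,0)+\ell(b)].
\end{equation}
Between grid points this follows by averaging \eqref{eq:J} at the two ends,
because the slopes decrease. For $b<0$ it follows from \eqref{eq:J} at $0$,
because the slopes are at most $1$. Call $(b,u)$ \emph{tight} at $x$ if
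$b\in h\Z_+\cup[1,\infty)$ and $u=u^*(x,b)$. Equality holds in \eqref{eq:sub}
at tight pairs.

Under any controller, \eqref{eq:sub} makes
$J(X_t,a_t)+\int_0^t(\gamma(X_s)\ell(a_s)-\rho)\,ds$ a submartingale. By
\eqref{eq:IT} and Lemma~\ref{lm:alarm},
\begin{equation}\label{eq:rho}
\rho\le\epsilon^* .
\end{equation}

\textit{Step 2: A measure of nearby curvature.} The measure
$\mu_x=-\partial_b^2J(x,\cdot)$ is a probability measure on $Z$. Define
\[
m(x,b)=\int\frac{\mu_x(dy)}{|y-b|+\delta}.
\]
The form of the kernel gives $1/(1+\delta)\le m\le1/\delta$ for $b\in[0,1]$,
and
\begin{gather}
m(x,b')\le\tfrac98m(x,b)\quad\text{if }|b'-b|\le\delta/8,\label{eq:m1}\\
\partial_b^2m\le\frac{2m}{\delta^2},\qquad
\int_0^1m\,db\le2\log(1+1/\delta).\label{eq:m2}
\end{gather}
Second derivatives in $b$ are understood as distributions. For $s>0$ let
\begin{align*}
D_s(x,b)&=2J(x,b)-J(x,b-s)-J(x,b+s)\\
&=\int(s-|y-b|)^+\mu_x(dy).
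\end{align*}
Then $m=\int_0^\infty2(s+\delta)^{-3}D_s\,ds$. At a tight pair,
\eqref{eq:sub} and the concavity of $\ell$ give $\G^uD_s\le0$. Hence
\begin{equation}\label{eq:m3}
\G^um\le0\quad\text{at tight pairs}.
\end{equation}

\textit{Step 3: The controller.} There are three kinds of logical state. The
controller starts idle and becomes idle at every alarm.
\begin{itemize}
\item \emph{Idle.} The input is $u^*(X,0)$. At rate $1/\delta$ the timer
starts, with $b=\delta$ and with $j$ the integer nearest to
$\log_2m(X,\delta)$.
\item \emph{Running}, in state $(b,j)$ with $b\in h_j\Z\cap(0,1)$. The input
is $u^*(X,b)$. At rate $1/h_j$ the timer ticks and $b$ increases by $h_j$. If
$m(X,b)\ge2^{j+1}$, then $j$ increases by one. If $m(X,b)\le2^{j-1}$, then
$j$ decreases by one. In the latter case, if $b$ is not on the coarser grid,
it moves to one of the two neighbouring points of that grid with equal
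probabilities.
\item \emph{Expired}, entered when $b$ reaches $1$. The input is $u^*(X,1)$.
\end{itemize}
The bounds on $m$ keep $j$ in $\{0,\dots,j_*\}$. All grids contain $\delta$
and $1$, so rounding keeps $b$ in $[\delta,1]$. By \eqref{eq:m1}, after a
change of $j$ the value of $m$ lies inside the new range
$(2^{j-1},2^{j+1})$ with a fixed relative margin. Thus transitions do not
accumulate.

\textit{Step 4: Counting modes.} For each running state choose a continuous
$\chi_{b,j}:\T^n\to[0,1]$ that is $1$ where $m(x,b)\ge2^{j-1}$ and $0$ where
$m(x,b)\le\frac382^j$. If $\chi_{b,j}(x)>0$, then \eqref{eq:m1} gives
$m(x,\cdot)\ge2^{j-2}$ on $[b,b+h_j]$. By \eqref{eq:m2},
\begin{align*}
\sum_{b,j}\chi_{b,j}(x)
&\le\frac8\delta\int_0^1\sum_{j:\,2^j\le4m(x,b)}2^j\,db\\
&\le\frac{128}\delta\log(1+1/\delta)=:k_0 .
\end{align*}
Lay intervals of lengths $4\chi_{b,j}(x)$ end to end in $[0,4k_0]$, in a fixed
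order. They move continuously with $x$, and the interval of the current state
has length $4$. Store an integer $Q$ at distance less than $1$ from its
midpoint. Reset $Q$ to the integer nearest the midpoint whenever this distance
reaches $1$ or the logical state changes.

Then $Q$ is always interior to the current interval, so $(X,Q)$ determines
$(b,j)$ and is a Markov process. Between two resets at the same logical state
the midpoint moves by at least $1/2$, so resets do not accumulate. With labels
for idle and expired, we use at most $4k_0+2$ modes.

\textit{Step 5: A potential for the timing error.} Let $\theta$ and $\zeta$ be
independent and uniform on $[0,2]$ and $[2,4]$. For true age $a\ge0$, put
$S=\theta(b-a)-\delta\zeta$ and
\[
\Psi(x,a,b)=2J(x,b)-\E J(x,b+S)-3\delta .
\]
The expectation is over $(\theta,\zeta)$ only, and $\E S=b-a-3\delta$. We need
three properties.

First, if $b-a\le\delta$ then $S\le0$, so $J(x,b+S)\ge J(x,b)+S$. This gives
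\begin{equation}\label{eq:p1}
\Psi(x,a,b)\le J(x,b)+a-b\qquad(b-a\le\delta).
\end{equation}

Second, two uses of the concavity of $\ell$ give
\[
2\ell(b)-\E\ell(b+S)\ge2\ell(b)-\ell(2b-a-3\delta)\ge\ell(a+3\delta),
\]
and $\ell(a+3\delta)-3\delta\ge(1-3\delta)\ell(a)$. The shift $S$ is
annihilated by $\partial_a+\partial_b$. Use equality in \eqref{eq:sub} at $b$
and the inequality at $b+S$. At tight pairs we obtain
\begin{equation}\label{eq:p2}
(\partial_a+\G^u)\Psi+\gamma J(x,0)\le\rho-(1-3\delta)\gamma\ell(a).
\end{equation}

Third, let $M=\max(|b-a|,\delta)$. The density $p$ of $S$ is at most $1/(2M)$
and is supported in $[-6M,6M]$. Hence $p(z)\le3.5/(|z|+\delta)$. The term
$2J(x,b)$ is concave, and $\partial_b(b+S)=1+\theta\le3$. Therefore
\begin{equation}\label{eq:p3}
\partial_b^2\Psi\le9\int p(y-b)\,\mu_x(dy)\le32\,m(x,b).
\end{equation}
This bound does not depend on the unknown error $b-a$.

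To pay for rounding, define
\[
\Xi_j=4^{-j}m+2(1-2^{-j}).
\]
We have $0\le\Xi_j\le2$ when $m\le2^{j+1}$, and $\G^u\Xi_j\le0$ at tight pairs
by \eqref{eq:m3}. Direct substitution gives
\begin{equation}\label{eq:xi}
\begin{aligned}
\Xi_j-\Xi_{j+1}&\ge2^{-j-1}&&\text{if }m\ge2^{j+1},\\
\Xi_j-\Xi_{j-1}&\ge2^{-j-1}&&\text{if }m\le2^{j-1}.
\end{aligned}
\end{equation}
By \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:p3}, for every $i\ge0$,
\begin{equation}\label{eq:semi}
\partial_b^2(\Psi+\delta^2\Xi_i)\le40\,m(x,b)
\quad\text{on }[b-\tfrac\delta8,b+\tfrac\delta8].
\end{equation}

\textit{Step 6: The drift.} Let $F$ equal $J(X,0)+a$ when idle,
$\Psi+\delta^2\Xi_j$ when running, and $\Psi$ when expired. For the analysis
only, let $b$ grow at unit speed after expiry. An alarm sends $F$ to $J(X,0)$.
The process $F$ is bounded below, and bounded on bounded time intervals.

When idle, \eqref{eq:p1} shows that starting the timer produces a value at
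most $J(X,\delta)+a-\delta+2\delta^2$. The drift of $F$, including jumps, is
therefore at most
\[
A^uJ(X,0)+\frac{J(X,\delta)-J(X,0)}\delta+2\delta-\gamma a .
\]
By concavity and \eqref{eq:J}, this is at most
$\rho+2\delta-\gamma\ell(a)$.

When running, ticks contribute $[F(b+h_j)-F(b)]/h_j$ to the drift. By
\eqref{eq:semi}, this exceeds $\partial_b^+F$ by at most
$20mh_j\le5\delta$. Together with \eqref{eq:p2} and $\G^u\Xi_j\le0$, the drift
is at most $\rho-(1-3\delta)\gamma\ell(a)+5\delta$. When expired,
\eqref{eq:p2} gives the same bound without $5\delta$.

Expiry and increases of $j$ do not raise $F$. A decrease of $j$ lowers $F$ by
at least $\delta^22^{-j-1}$, by \eqref{eq:xi}. By \eqref{eq:semi}, the
accompanying rounding raises its mean by at most
$20mh_j^2\le\frac{10}{64}\delta^22^{-j}$, which is smaller.

Let $\Theta_T$ be the time in $[0,T]$ spent idle or running. Dynkin's formula
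and \eqref{eq:IT} now give
\[
(1-3\delta)\E I_T\le\rho T+5\delta\,\E\Theta_T+O(1).
\]
Set $b=0$ when idle. Until the next alarm or expiry, $b-t$ is a martingale and
$b\in[0,1]$. So from any state, the expected time until one of these events is
at most $1$. At most $I_T$ gaps reach age $1$ by time $T$. Hence
$\E\Theta_T\le2\E I_T$ and $(1-13\delta)\tilde\Risk\le\rho$.
Lemma~\ref{lm:alarm} and \eqref{eq:rho} finish the proof.
\end{proof}

We now return from time averages to individual windows.

\begin{corollary}
The closed loops of \eqref{eq:qp} and of Theorem~\ref{th:timer} have unique
invariant laws. Started there, they satisfy $r_t=\Risk$ for all $t\ge0$. From
any other initial law, $r_t\to\Risk$ exponentially fast, at a rate that
depends on the system and the controller.

Consequently, suppose some controller satisfies \eqref{eq:spec} at level
$\epsilon$. In steady state, two modes satisfy it at any level above
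$\kappa\epsilon$, and $k\ge2$ modes satisfy it at level
$(1+C\log k/k)\epsilon$.
\end{corollary}

\begin{proof}
It suffices to check Doeblin's condition at time $1$. For the relay, take a
ball in the unsafe set, on which $Q=1$. By (S1), $X_{1/2}$ lies in a smaller
concentric ball with probability bounded below. The killed density in (S2)
then gives a common minorant for the laws of $(X_1,Q_1)$.

For the timer, with probability bounded below there is an alarm in $[0,1/2]$
and no start signal in $[0,1]$. The controller is then idle on $[1/2,1]$, and
(S2) again gives a common minorant.
\end{proof}

\section{Example Use Cases}

We analyze two families of systems, which prove the lower bounds. In both,
$\mathcal U=[0,1]$.

\subsection{Settings}

\textbf{System I.} Fix $0<R\le1/10$ and $v=R^2$, and let $N$ be large. On
$\T^2$, let $X=(Y,Z)$ obey
\begin{align*}
dY_t&=NU_t\,dt+N^{-1}dW^1_t,\\
dZ_t&=(v-U_t)\,dt+N^{-1}dW^2_t .
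\end{align*}
The safe set is the disc of radius $R$ about the origin. The height $Z$ creeps
upward, and it can be lowered only by spinning $Y$ repeatedly through the
unsafe set.

\textbf{System II.} Fix a smooth nonzero $g\ge0$ supported in $[1/2,3/4]$, and
let $\nu>0$ be small. Let $M\ge0$ be smooth, have integral $2$, and be
supported within $\nu^3$ of $1/8$. On $\T^1$, let
\[
dX_t=\frac{2+g(X_t)U_t}{1+M(X_t)}\,dt+\frac{\nu}{\sqrt{1+M(X_t)}}\,dW_t .
\]
The unsafe set is $(-\nu,\nu)$. On each lap the state is held near $1/8$ for
a nearly exponential time, after which the controller chooses how fast to
finish the lap.

\subsection{Results}

\begin{theorem}\label{th:none}
For every $\epsilon\in(0,1/2)$ there is an instance of System~I in which some
controller satisfies \eqref{eq:spec} from a deterministic initial state, while
every memoryless controller has $\lim_{t\to\infty}r_t\ge1-\epsilon$.
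\end{theorem}

\begin{proof}
Take $R=\epsilon/5$. Below, $o(1)$ refers to $N\to\infty$, uniformly over
feedbacks and initial states.

Start at $(0,-R/2)$. Schedule resets with period $1/R$ and a uniformly random
phase, and use $U=0$ between them. In a reset, apply $U=1$ until $Z$ hits
$-R/2$ and then until $Y$ hits $0$, stopping after at most $2$ time units.
With probability $1-o(1)$ a reset ends within $o(1)$ of $(0,-R/2)$. The state
then stays in the disc until the next reset, since $Z$ rises by at most
$R+o(1)$. A given window meets a reset with probability at most $3R$. Thus
$r_t\le3R+o(1)$ for all $t$.

Now take any feedback $U=K(X)$, with invariant law $\pi$. Let $F_t(x)$ be the
probability of staying safe on $[0,t]$ from $x$. By (S2),
$r_t\to1-\int F_1\,d\pi$, and $G=\{F_{1/2}\ge R\}$ is a closed subset of the
disc. Let $B$ be the set of heights $b$ such that $G$ contains an arc joining
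the heights $b-v/8$ and $b+v/8$. Put
\[
\psi(z)=(1-16\operatorname{dist}(z,B)/v)^+,
\]
with $\psi=0$ if $B$ is empty. Its support lies in $[-R,R]$. Call a path
\emph{quiet} if $\max_{t\le1}|W_t|\le\sqrt N$, an event of probability
$1-o(1)$.

\textit{Safe paths pass through $B$.} Suppose $F_1(x)\ge2R$ at $x=(y,z)$. By
the strong Markov property, the probability of leaving $G$ by time $1/2$ and
still being safe on $[0,1]$ is at most $R$. So some quiet safe path from $x$
stays in $G$ on $[0,1/2]$. Every quiet safe path has
$N\int_0^1U\,dt\le2R+o(1)$, and hence $Z_t=z+vt+o(1)$. Thus $G$ contains an
arc from height $z$ to height $z+v/2-o(1)$, and every quiet safe path from $x$
has $Z_{1/4}\in B$. By stationarity,
\begin{equation}\label{eq:surv}
\int F_1\,d\pi\le2R+\int\psi\,d\pi+o(1).
\end{equation}

\textit{The feedback cannot descend near $B$.} Start with $Z_0$ in the support
of $\psi$, and let $n_0=\lfloor\sqrt N\rfloor$. Suppose the path is quiet and
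$N\int_0^tU\,ds$ reaches $2n_0$ by time $1/32$. Until then, $Z$ stays within
$3v/32+o(1)<v/8$ of some $b\in B$. Each increase of $N\int U\,ds$ by $2$ takes
the path across a lift of the disc from left to right. It must cross the arc
in $G$ associated with $b$, and then leave the disc.

Each time the process hits $G$, it leaves the disc within time $1/2$ with
conditional probability at most $1-R$. So our event has probability at most
$(1-R)^{n_0}$, and
\[
\E\int_0^{1/32}U\,dt\le2n_0/N+(1-R)^{n_0}+o(1)=o(1).
\]
Apply this to the stationary process at its first entry into the support of
$\psi$. It gives $\int\psi K\,d\pi=o(1)$.

\textit{Flux balance.} Let $\bar\psi=\int_{\T^1}\psi\,dz\le2R$. Apply It\^o's
formula to a periodic primitive of $\psi-\bar\psi$. In stationarity,
\[
\Big|\int(\psi-\bar\psi)(v-K)\,d\pi\Big|\le\frac8{vN^2}.
\]
Since $K\ge0$, we get $v\int\psi\,d\pi\le v\bar\psi+o(1)$. By \eqref{eq:surv},
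$\int F_1\,d\pi\le4R+o(1)<\epsilon$ for large $N$.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for each $k\ge1$, System~II
with small enough $\nu$ has $\epsilon_k\ge(1+c/k)\epsilon^*$.
\end{theorem}

\begin{proof}
A \emph{lap} runs between the first passages of the lifted state through
consecutive integers. Put $d_1=\int_0^1dx/(2+g)\in(3/8,1/2)$ and $d_2=1/2$.
Below, $o(1)$ refers to $\nu\to0$, in $L^1$ and uniformly over controllers.

\textit{Lap durations.} In the clock $ds=dt/(1+M)$, the state has drift
between $2$ and $2+g$ and noise level $\nu$. A lap then takes between
$d_1-o(1)$ and $d_2+o(1)$, and backtracking by a fixed distance is
exponentially unlikely. In real time the lap is longer by $\int M(X)\,ds$.

Rescale space and time by $\nu^2$ near $1/8$. The state becomes a Brownian
motion with drift $2$, whose total occupation density at a point is
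exponential with mean $1/2$. The function $M$ becomes an approximate point
mass of weight $2$. Continuity of local time shows that the lap duration is
\[
\Theta=L+D+o(1).
\]
Here $L$ is the local time at $1/8$ before $1/4$ is reached, normalized to
have mean $1$. It is exactly exponential for every controller, because $g=0$
on $[1/8,1/4]$. The variable $D$ is $1/8$ plus the time from reaching $1/4$ to
the end of the lap, clipped to $[d_1,d_2]$.

The starting times of spoiled windows within a lap have measure at least
$\ell(\Theta)$, since the lap ends at an unsafe point. They have measure at
most $\ell(\Theta)+o(1)$, since with probability $1-o(1)$ the lap is unsafe
only within time $o(1)$ of its ends.

\textit{A good controller.} Let $\varphi(t)=\ell(t)-\rho t$, where
$\rho\in(0,1)$ is the unique root of $\E\min_i\varphi(L+d_i)=0$. The function
$\Gamma(t)=\varphi(t+d_2)-\varphi(t+d_1)$ is a positive constant for
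$t\le1-d_2$, a negative constant for $t\ge1-d_1$, and linear in between. Let
$a\in(1/2,5/8)$ be its zero. Then $|\Gamma(t)|\ge c_0|t-a|$ on $[0,2]$ for a
constant $c_0>0$.

After reaching $1/4$, use $U=0$ if $L>a$ and $U=1$ otherwise. This controller
has $\E\varphi(\Theta)=o(1)$. The renewal-reward theorem gives
$\epsilon^*\le\rho+o(1)$.

\textit{Controllers with $k$ modes.} Condition on the past at the start of a
lap, and put $\beta=(D-d_1)/(d_2-d_1)$. By concavity,
\[
\varphi(L+D)\ge\min_i\varphi(L+d_i)+|\Gamma(L)|\,|\beta-\one\{L>a\}| .
\]
Observe the mode at the inverse local times at $1/8$, until $1/4$ is reached.
By the strong Markov property, this is a killed continuous-time Markov chain
on at most $k$ states. Its lifetime $L$ is exponential with mean $1$ from
every state. So it is a conservative chain $\xi$ killed at the constant rate
$1$.

Given the mode on reaching $1/4$, the variable $\beta$ is independent of the
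past. Hence $\E[\beta\mid L=t]=\E w(\xi_t)$ for some function $w$ with values
in $[0,1]$. Lemma~\ref{lm:clock} below gives
\begin{align*}
\E\varphi(\Theta)&\ge c_0e^{-2}\!\int_0^2\!|t-a|\,
|\E w(\xi_t)-\one\{t>a\}|\,dt-o(1)\\
&\ge c_1/k
\end{align*}
for small $\nu$, with $c_1>0$ independent of $k$. Also $\E\Theta\le2$. Thus
each lap satisfies $\E\ell(\Theta)\ge(\rho+c_1/(2k))\E\Theta$, conditionally
on the past. Summing over the laps begun before time $T$ gives
$\Risk\ge\rho+c_1/(2k)$. Take $\nu$ small enough that
$\epsilon^*\le\min(1,\rho+c_1/(4k))$.
\end{proof}

The next lemma is in the spirit of the variance bound of~\cite{aldous}. That
bound alone would not suffice, because a large variance can come from rare
events.

\begin{lemma}\label{lm:clock}
Let $\xi$ be a continuous-time Markov chain on $k$ states, let $w$ take values
in $[0,1]$, and let $a\in[1/2,1]$. Then
\[
I:=\int_0^2|t-a|\,|\E w(\xi_t)-\one\{t>a\}|\,dt\ge\frac1{160000\,k}.
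\]
\end{lemma}

\begin{proof}
Put $s=1/(40\sqrt k)$ and suppose $I<s^2/100$. Kill the chain at rate
$4w(\xi_t)/s$, and let $T$ be its lifetime. Then
\begin{align*}
\Pp(T<a-s)&\le\frac4s\int_0^{a-s}\E w(\xi_t)\,dt\le\frac{4I}{s^2},\\
\Pp(T>a+2s)&\le e^{-4}+\frac4s\int_{a+s}^{a+2s}\!(1-\E w(\xi_t))\,dt\\
&\le e^{-4}+4I/s^2 .
\end{align*}
So $|T-a|\le2s$ with probability at least $0.9$.

On $\{T<\infty\}$, use the last-exit decomposition: $i_1$ is the initial
state, and $i_{l+1}$ is the state entered after the last visit to $i_l$. This
sequence has at most $k$ terms. Condition on a sequence for which the event
$|T-a|\le2s$ still has probability at least $0.9$.

Now $T$ is a sum of at most $k$ independent variables. The $l$-th consists of
a geometric number of loops at $i_l$ that avoid $i_1,\dots,i_{l-1}$, followed
by one holding time. Let $q$ be the total exit rate of $i_l$, and $p<1$ the
probability of such a loop. Let $\psi$ be the characteristic function of a
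loop without its initial holding time. The characteristic function $z_l$ of
the $l$-th variable satisfies
\[
\frac1{z_l(\omega)}=1+\frac{pq(1-\psi(\omega))-\mathrm i\omega}{(1-p)q}.
\]
The right side has real part at least $1$. So
$\theta_l=\arg z_l\in(-\pi/2,\pi/2)$ is continuous in $\omega$, and
$|z_l|\le\cos\theta_l\le e^{-\theta_l^2/2}$. With $z=\prod z_l$ and
$\vartheta=\sum\theta_l$, we obtain $|z|\le e^{-\vartheta^2/(2k)}$.

For $0\le\omega\le4\sqrt k$, concentration gives
$|e^{-\mathrm i\omega a}z-1|\le2s\omega+0.2\le0.4$. Hence $|z|\ge0.6$ and, by
continuity from $\omega=0$, $|\vartheta-\omega a|<1/2$. At $\omega=4\sqrt k$
this gives $\vartheta\ge\frac32\sqrt k$. Then $|z|\le e^{-9/8}<0.6$, a
contradiction.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{th:conv}]
In System~II take $g=0$, and replace the drift $2$ and the integral of $M$ by
the same large constant. Let $\nu\to0$, and then let this constant tend to
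infinity. The lap duration tends to $L$, so
$\epsilon^*\to\E\ell(L)=1-1/e$. From every state, the unsafe set is reached in
expected time at most $1+o(1)$. So for any relay, each stay in mode $0$ has
expected length at most $1+o(1)$ and ends with a switch counted by $\Sigma_T$.
By \eqref{eq:count}, every certificate has level at least $1-o(1)$. Thus the
factor $\kappa$ in Theorem~\ref{th:conv} cannot be lowered. This does not show
that $\Lambda_2=\kappa$.
\end{remark}

\section{Conclusion}

For nondegenerate diffusions on a torus with bounded inputs, long-run safety
over sliding windows can require memory, but the amount needed does not depend
on the plant. Memoryless feedback can lose everything. One bit gives a myopic
certificate within $e/(e-1)$ of the optimal risk. A ratio of $1+\eta$ needs
$\log_2(1/\eta)-O(1)$ bits in the worst case, and
$\log_2(1/\eta)+\log_2\log(1/\eta)+O(1)$ bits always suffice. We have not
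determined $\Lambda_2$ exactly or closed the logarithmic gap in
Theorem~\ref{th:main}. Degenerate noise, unbounded state spaces and optimal
transients are also not covered.

\begin{thebibliography}{99}
\bibitem{wang} Z.~Wang, H.~Jing, C.~Kurniawan, A.~Chern and Y.~Nakahira,
``Myopically verifiable probabilistic certificate for long-term safety,''
arXiv:2110.13380, 2021.
\bibitem{aldous} D.~Aldous and L.~Shepp, ``The least variable phase type
distribution is Erlang,'' \emph{Stochastic Models}, vol.~3, 1987.
\bibitem{prajna} S.~Prajna, A.~Jadbabaie and G.~J.~Pappas, ``A framework for
worst-case and stochastic safety verification using barrier certificates,''
\emph{IEEE Trans. Automat. Control}, vol.~52, 2007.
\bibitem{santoyo} C.~Santoyo, M.~Dutreix and S.~Coogan, ``A barrier function
approach to finite-time stochastic system verification and control,''
\emph{Automatica}, vol.~125, 2021.
\bibitem{xue} B.~Xue, ``Sufficient and necessary smooth barrier-like
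conditions for continuous-time finite-horizon safety verification,''
arXiv:2611.04888, 2026.
\bibitem{kordabad} A.~Bahari Kordabad, R.~Majumdar, M.~H.~Mamduhi and
S.~Soudjani, ``Complete certificates for temporal specifications on stochastic
differential equations,'' arXiv:2611.41713, 2026.
\bibitem{schmid} N.~Schmid, M.~Fochesato, S.~H.~Q.~Li, T.~Sutter and
J.~Lygeros, ``Computing optimal joint chance constrained control policies,''
\emph{IEEE Trans. Automat. Control}, 2025.
\bibitem{wang2} Z.~Wang, H.~Jing, C.~Kurniawan, A.~Chern and Y.~Nakahira,
``Myopically verifiable probabilistic certificates for safe control and
learning,'' arXiv:2404.16883, 2024.
\bibitem{chatterjee} K.~Chatterjee and R.~Ibsen-Jensen, ``Strategy complexity
of finite-horizon Markov decision processes and simple stochastic games,''
arXiv:1209.3617, 2012.
\bibitem{brihaye} T.~Brihaye, F.~Delgrange, Y.~Oualhadj and M.~Randour, ``Life
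is random, time is not: Markov decision processes with window objectives,''
arXiv:1901.03571, 2019.
\bibitem{karlin} A.~R.~Karlin, M.~S.~Manasse, L.~A.~McGeoch and S.~Owicki,
``Competitive randomized algorithms for nonuniform problems,''
\emph{Algorithmica}, vol.~11, 1994.
\bibitem{brekke} K.~A.~Brekke and B.~{\O}ksendal, ``Optimal switching in an
economic activity under uncertainty,'' \emph{SIAM J. Control Optim.}, vol.~32,
1994.
\bibitem{morris} R.~Morris, ``Counting large numbers of events in small
registers,'' \emph{Commun. ACM}, vol.~21, 1978.
\bibitem{sv} D.~W.~Stroock and S.~R.~S.~Varadhan, \emph{Multidimensional
Diffusion Processes}. Springer, 1979.
\bibitem{aronson} D.~G.~Aronson, ``Non-negative solutions of linear parabolic
equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~22, 1968.
\bibitem{ghosh} M.~K.~Ghosh, A.~Arapostathis and S.~I.~Marcus, ``Ergodic
control of switching diffusions,'' \emph{SIAM J. Control Optim.}, vol.~35,
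1997.
\bibitem{gt} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, 2nd ed. Springer, 1983.
\end{thebibliography}

\end{document}
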